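# On the Directions of Lower Semicontinuity of Vector Functions and the Existence of Efficient Solutions

Claude

*Autonomous unpublished manuscript*

**Abstract** A function with values in a space ordered by a solid closed convex cone may have a lower semicontinuous Gerstewitz scalarization in one direction and not in another. We ask what follows from the lower semicontinuity of a given family of such scalarizations. For separable image spaces, we determine exactly which other scalarizations must be lower semicontinuous and which sets of directions can occur. For the Pareto order, these sets are the intersections of a relatively closed max-times cone with a relatively closed min-times cone. We then count the lower semicontinuous scalarizations, with arbitrary reference points, needed for a Weierstrass theorem on efficient solutions. For pointed cones, the number is three if the cone is strictly convex of dimension at least three, and infinite if it is polyhedral of dimension at least two. We characterize the pointed semialgebraic cones for which it is finite. They include the positive semidefinite cones.

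**Keywords** Vector optimization · Efficient solution · Colevel set · Lower semicontinuity · Nonlinear scalarization · Tropical convexity

**Mathematics Subject Classification** 49J45 · 90C29 · 46A55 · 52A30

## 1 Introduction

This paper determines what can be deduced about a vector valued function $F$ when only some of its colevel sets are known to be closed. The image space is locally convex and ordered by a proper solid closed convex cone $P$. No convexity is required of $F$.

Closedness of all colevel sets is the classical lower semicontinuity of Penot and Théra, or its sequential version (see [1–4]). Gutiérrez and López [4] introduced a weaker notion, in which closedness is required only at the heights $rq$, $r\in\mathbb R$, for one direction $q\in\operatorname{int}P$. A similar condition on level sets appears in Tammer's variational principle [5]. The notion of [4] amounts to the lower semicontinuity of one Gerstewitz scalarization, and it yields weak efficient solutions of coercive problems. An example in [4, Remark 3.1(d)] shows that it depends on $q$.

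We know of no further result on this dependence. Does lower semicontinuity in some directions force it in others? Do a few scalarizations give an efficient solution, as one gives a weak efficient solution? The standard existence theorems for efficient solutions use closed level sets, compactness properties of the image, or a lower semicontinuous strongly increasing scalarization (see [6–8]). Recent results deal with componentwise lower semicontinuous objectives [9], polynomial objectives [10] or cone sequentially compact sets [11], and do not address these questions.

We answer the first question with an explicit hull operator. Lower semicontinuity always propagates from a family of scalarizations to its hull. If the image space is separable, a single function of one real variable shows that it propagates no further. The geometry of the hull depends strongly on the cone. It is tropical for the nonnegative orthant, and it is governed by hyperbolic geodesic rays for the finite dimensional Lorentz cone. For the Lorentz cone of a separable infinite dimensional Hilbert space, every relatively closed cone of directions occurs.

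For the second question, we take $P$ pointed, of dimension at least two, and allow different reference points. Two scalarizations never suffice. Three suffice for every strictly convex cone of dimension at least three, finite or infinite. For the Pareto order, by contrast, any family that suffices already forces full lower semicontinuity. For semialgebraic cones, a condition on the boundary of $P$ decides whether a finite family exists. A finite family that works on compact sets also works under the noncoercive hypotheses $(\mathrm H_\sigma)$ and (A) of [4].

Several tools are borrowed. The envelopes defining our hull are of the kind used in Korovkin theory and abstract convexity [12, 13]. For the orthant they are the tropical projectors of [14, 15]. Tropical cones were used in multicriteria optimization in [16] for a different purpose, the computation of nondominated sets. The recession argument in Theorem 5.1 comes from scalar optimization [17–19].

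Section 2 fixes the notation. Section 3 contains the propagation theorem and its converse. In Section 4, we describe the sets of directions for particular cones. Section 5 is devoted to existence results, and Section 6 to conclusions.

## 2 Preliminaries

Let $X$ be a real normed space with closed unit ball $\mathbb B$, and let $\sigma$ be a Hausdorff vector topology on $X$ coarser than the norm topology. On $X$, the terms *closed* and *lower semicontinuous* (lsc) are always meant sequentially and with respect to $\sigma$.

Let $Y$ be a Hausdorff real locally convex space and $P\ne Y$ a closed convex cone with nonempty interior $\Omega$ and boundary $\operatorname{bd}P$. We write $y\le z$ if $z-y\in P$, and $y\prec z$ if $z-y\in\Omega$. A subset of $\Omega$ is called a cone if it is stable under multiplication by positive numbers. We call $P$ *strictly convex* if it is pointed and $u+w\in\Omega$ for all linearly independent $u,w\in P$.

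We put $\overline Y:=Y\cup\{+\infty_P\}$, with $y\le+\infty_P$ and $y\prec+\infty_P$ for all $y\in Y$. Every function $F:X\to\overline Y$ is assumed to have a nonempty domain $\operatorname{dom}F:=F^{-1}(Y)$. Its colevel set at height $y\in Y$ is
$$\operatorname{colev}_yF:=\{x\in X: y\not\prec F(x)\}.$$
We say that $F$ is lsc if all these sets are closed.

For $q\in\Omega$ and $y\in Y$, the two Gerstewitz functions (see [4, 20]) are
$$\psi^q(y):=\max\{t\in\mathbb R:tq\le y\},\qquad \varphi^q(y):=\min\{t\in\mathbb R:y\le tq\}=-\psi^q(-y).$$
The function $\psi^q$ is concave, increasing and positively homogeneous. It satisfies $\psi^q(y+tq)=\psi^q(y)+t$ and vanishes exactly on $\operatorname{bd}P$.

Fix $q_0\in\Omega$ and let $P^+$ be the positive polar cone of $P$. The set $K:=\{\xi\in P^+:\xi(q_0)=1\}$ is convex and weak* compact. Let $S$ be the weak* closure of the set of its extreme points. A change of $q_0$ only rescales the elements of $S$. The bipolar and Krein–Milman theorems give
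$$y\in P\iff\min_{\xi\in S}\xi(y)\ge0,\qquad y\in\Omega\iff\min_{\xi\in S}\xi(y)>0,\tag{1}$$
$$\psi^q(y)=\min_{\xi\in S}\frac{\xi(y)}{\xi(q)}=\min_{\xi\in K}\frac{\xi(y)}{\xi(q)}.\tag{2}$$
The seminorm $|y|_0:=\max_{\xi\in K}|\xi(y)|$ is continuous, since its unit ball is $(q_0-P)\cap(P-q_0)$. By (2), the map $(y,q)\mapsto\psi^q(y)$ is continuous on $Y\times\Omega$ for this seminorm.

A pair $(a,q)\in Y\times\Omega$ will be called a *line*. Its points are those of $a+\mathbb Rq$. We put $\psi_{a,q}(y):=\psi^q(y-a)$ and $\psi_{a,q}(+\infty_P):=+\infty$, so that
$$\operatorname{colev}_{a+rq}F=\{x\in X:\psi_{a,q}(F(x))\le r\}.\tag{3}$$

**Definition 2.1** The sets of *lines* and of *directions of lower semicontinuity* of $F$ are
$$\Lambda(F):=\{(a,q)\in Y\times\Omega:\psi_{a,q}\circ F\text{ is lsc}\},\qquad D(F):=\{q\in\Omega:(0,q)\in\Lambda(F)\}.$$

By (3), $q\in D(F)$ means that $F$ is sequentially $(q,\sigma)$-lsc in the sense of [4]. Also, $F$ is lsc iff $\Lambda(F)=Y\times\Omega$.

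## 3 Propagation of lower semicontinuity

For $\Lambda\subset Y\times\Omega$, $y\in Y$ and $\xi\in S$, define
$$E_\Lambda(y,\xi):=\sup_{(b,p)\in\Lambda}\big(\xi(b)+\psi_{b,p}(y)\,\xi(p)\big).$$
This is the supremum of $\xi(z)$ over all points $z\le y$ that lie on a line of $\Lambda$. In particular, $E_\Lambda(y,\xi)\le\xi(y)$.

**Definition 3.1** The *hull* of $\Lambda$ is
$$\widehat\Lambda:=\{(a,q)\in Y\times\Omega: E_\Lambda(y,\xi)=\xi(y)\text{ for all }y\in a+\mathbb Rq,\ \xi\in S\}.$$

Clearly $\Lambda\subset\widehat\Lambda$. To show that the hull cannot be enlarged, we need translations that turn all the functions $\psi^q$ into multiples of the same linear functional in the limit. Related limits of gauges are studied in Hilbert geometry [21]. We use Milman's theorem: if the closed convex hull of a compact set is compact, then its extreme points belong to that set (see [22]).

**Lemma 3.1** *Let $Y$ be separable and $\xi\in S$. There is a sequence $(u_k)\subset Y$ such that*
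$$\lim_k\psi^q(u_k+y)=\frac{\xi(y)}{\xi(q)},\qquad\forall y\in Y,\ \forall q\in\Omega.$$

*Proof* Since $Y$ is separable, $K$ is metrizable. Let $V_k$ be the open ball of $K$ with center $\xi$ and radius $1/k$. We claim that there is $u_k\in\operatorname{bd}P$ such that $\zeta(u_k)\ge k$ for all $\zeta\in K\setminus V_k$.

If $V_k=K$, take $u_k=0$. Otherwise, choose an extreme point $\eta$ of $K$ in $V_k$. By Milman's theorem, $\eta$ is not in the closed convex hull of $K\setminus V_k$. Separation gives $v\in Y$ with
$$\psi^{q_0}(v)\le\eta(v)<\min_{\zeta\in K\setminus V_k}\zeta(v).$$
A large positive multiple of $v-\psi^{q_0}(v)q_0$ proves the claim.

By (1), some $\eta_k\in K$ vanishes at $u_k$, and necessarily $\eta_k\in V_k$. Fix $y$ and $q$, and let $h(\zeta):=\zeta(y)/\zeta(q)$. By (2),
$$\min\Big\{\inf_{V_k}h,\ \frac{k}{|q|_0}+\min_Kh\Big\}\le\psi^q(u_k+y)\le h(\eta_k).$$
Both bounds tend to $h(\xi)$, because $h$ is continuous on $K$. □

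**Theorem 3.1** *Let $\Lambda\subset Y\times\Omega$.*

(a) *If $F:X\to\overline Y$ satisfies $\Lambda\subset\Lambda(F)$, then $\widehat\Lambda\subset\Lambda(F)$.*

(b) *If $Y$ is separable, there is $F:\mathbb R\to Y$, continuous outside the positive integers, such that $\Lambda(F)=\widehat\Lambda$.*

*Proof* (a) Let $(a,q)\in\widehat\Lambda$, $x^k\overset{\sigma}{\to}x$ and $r<\psi_{a,q}(F(x))$. Choose $s$ with $r<s<\psi_{a,q}(F(x))$ and put $y:=a+sq$, so that $y\prec F(x)$.

For each $\xi\in S$ we have $E_\Lambda(y,\xi)=\xi(y)>\xi(a+rq)$. Hence some point $z\le y$ on a line of $\Lambda$ satisfies $\xi(z)>\xi(a+rq)$. Since $S$ is compact, there are finitely many such points $z_1,\dots,z_n$ with
$$\max_{1\le i\le n}\xi(z_i)>\xi(a+rq),\qquad\forall\xi\in S.\tag{4}$$
The sets $\operatorname{colev}_{z_i}F$ are closed and do not contain $x$. Thus, for large $k$, we have $z_i\prec F(x^k)$ for all $i$. By (1) and (4), $a+rq\prec F(x^k)$, that is, $\psi_{a,q}(F(x^k))>r$. So $\psi_{a,q}\circ F$ is lsc.

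(b) If $\widehat\Lambda=Y\times\Omega$, take $F=0$. Otherwise, for $y\in Y$, $\xi\in S$ and $c\in\mathbb R$, consider
$$U(y,\xi,c):=\{(a,q)\in Y\times\Omega:\xi(a)+\psi_{a,q}(y)\xi(q)>c\}.$$
This set is open in the topology defined by $|\cdot|_0$, which is second countable.

If $(a,q)\notin\widehat\Lambda$, there are $y\in a+\mathbb Rq$, $\xi\in S$ and $c\in\mathbb R$ with $E_\Lambda(y,\xi)\le c<\xi(y)$. Then $U(y,\xi,c)$ contains $(a,q)$ and is disjoint from $\Lambda$. Therefore, the complement of $\widehat\Lambda$ is covered by a sequence of sets $U_n=U(y_n,\xi_n,c_n)$, $n\ge1$, all disjoint from $\Lambda$.

Apply Lemma 3.1 to $\xi_n$ and add $c_nq_0$ to the resulting sequence. We obtain points $z_{n,k}$ such that
$$\lim_k\psi_{a,q}(z_{n,k})=\frac{c_n-\xi_n(a)}{\xi_n(q)},\qquad\forall(a,q)\in Y\times\Omega.\tag{5}$$
Define $F(n):=y_n$ and $F(n+2^{-k}):=z_{n,k}$ for $n,k\ge1$. Extend $F$ affinely to each interval $[n+2^{-k-1},n+2^{-k}]$, $k\ge0$, and by $y_1$ to $(-\infty,1]$. Then $F$ is left continuous everywhere and continuous outside the positive integers.

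A concave function attains its minimum over a segment at an endpoint. Hence $\liminf_{x\downarrow n}\psi_{a,q}(F(x))$ equals the limit in (5). It follows that $\psi_{a,q}\circ F$ is lsc at $n$ iff $(a,q)\notin U_n$. Thus
$$\Lambda\subset\Lambda(F)=(Y\times\Omega)\setminus\bigcup_nU_n\subset\widehat\Lambda,$$
and part (a) gives $\Lambda(F)=\widehat\Lambda$. □

For lines through the origin, positive and negative heights give two different conditions. For $D\subset\Omega$, put
$$D^\vee:=\Big\{q\in\Omega:\sup_{p\in D}\psi^p(q)\xi(p)=\xi(q),\ \forall\xi\in S\Big\},$$
$$D^\wedge:=\Big\{q\in\Omega:\inf_{p\in D}\varphi^p(q)\xi(p)=\xi(q),\ \forall\xi\in S\Big\},$$
and $H(D):=D^\vee\cap D^\wedge$. Note that $\psi^p(q)p\le q\le\varphi^p(q)p$ always holds.

**Corollary 3.1** *Let $D\subset\Omega$.*

(a) *$D^\vee$ and $D^\wedge$ are relatively closed cones in $\Omega$ that contain $D$.*

(b) *If $D\subset D(F)$, then $H(D)\subset D(F)$.*

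(c) *If $Y$ is separable, then $H(D)=D(F)$ for some $F:\mathbb R\to Y$. In this case, $D$ is of the form $D(F)$ iff $D=H(D)$.*

*Proof* (a) Only closedness needs a proof. Let $q\in\Omega\cap\operatorname{cl}D^\vee$ and $\lambda>1$. There is $q'\in D^\vee$ with $\lambda^{-1}q\le q'\le\lambda q$. Then
$$\sup_{p\in D}\psi^p(q)\xi(p)\ge\lambda^{-1}\xi(q')\ge\lambda^{-2}\xi(q),\qquad\forall \xi\in S.$$
Letting $\lambda\downarrow1$ gives $q\in D^\vee$. The argument for $D^\wedge$ is symmetric.

(b), (c) Let $\Lambda:=\{0\}\times D$. By positive homogeneity, it suffices to test Definition 3.1 for the line $(0,q)$ at $y=q$ and $y=-q$. These tests read $q\in D^\vee$ and $q\in D^\wedge$. Now apply Theorem 3.1. □

**Remark 3.1** Separability cannot be dropped. Let $Y=C([0,\omega_1])$ with the pointwise order, where $\omega_1$ is the first uncountable ordinal, and let
$$D:=\{p\in\Omega:2p(\omega_1)\le\max p\}.$$
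Evaluation at $\omega_1$ shows that the constant function $\mathbf 1$ is not in $D^\vee$. Nevertheless, $D\subset D(F)$ implies $\mathbf 1\in D(F)$.

Indeed, let $x^k\overset{\sigma}{\to}x$ and $s\mathbf 1\prec F(x)$. There is $\alpha<\omega_1$ such that every $F(x^k)\in Y$ is constant on $[\alpha,\omega_1]$. On the sets $[0,\alpha]$, $\{\alpha+1\}$ and $[\alpha+2,\omega_1]$, let $p$ take the values $1,\frac12,\frac12$ if $s\ge0$, and $1,4,2$ if $s<0$. Then $p\in D$ and $sp\le s\mathbf 1$. So $sp\prec F(x^k)$ for large $k$, and the choice of $\alpha$ gives $s\mathbf 1\prec F(x^k)$.

## 4 Geometry of the set of directions

We begin with the Pareto order. A cone in $\operatorname{int}\mathbb R^m_+$ is a *max-times* (resp. *min-times*) *cone* if it is stable under the componentwise maximum $\vee$ (resp. minimum $\wedge$). In logarithmic coordinates, these are the tropically convex sets of [15] for the max and min conventions.

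**Theorem 4.1** *Let $Y=\mathbb R^m$ and $P=\mathbb R^m_+$. A subset of $\Omega$ is of the form $D(F)$ iff it is the intersection of a max-times cone and a min-times cone, both relatively closed in $\Omega$.*

*Proof* With $q_0=(1,\dots,1)$, the set $S$ consists of the coordinate functionals. Let $\emptyset\ne D\subset\Omega$. Then $D^\vee$ is the fixed point set of the increasing map $T(q):=\sup_{p\in D}\psi^p(q)p$, where the supremum is componentwise. As $T(q)\le q$, for $q,q'\in D^\vee$ we obtain
$$q\vee q'=T(q)\vee T(q')\le T(q\vee q')\le q\vee q'.$$
So $D^\vee$ is a max-times cone. Moreover, every fixed point of $T$ is a limit of maxima of $m$ positive multiples of elements of $D$. Hence $D^\vee$ is the smallest relatively closed max-times cone containing $D$. In the same way, $D^\wedge$ is the smallest relatively closed min-times cone containing $D$.

Thus $D=H(D)$ iff $D$ is an intersection as in the statement. This is also true for $D=\emptyset$, and Corollary 3.1(c) concludes the proof. □

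**Example 4.1** (a) Let $m=2$. If the slope of $q$ lies between those of $p$ and $p'$, then
$$q=\psi^p(q)p\vee\psi^{p'}(q)p'=\varphi^p(q)p\wedge\varphi^{p'}(q)p'.$$
Conversely, the slopes of $p\vee p'$ and $p\wedge p'$ lie between those of $p$ and $p'$. So the sets $D(F)$ are exactly the relatively closed convex cones in $\Omega$. For the function in [4, Remark 3.1(d)], one finds $D(F)=\{q\in\Omega:q_1\le q_2\}$.

(b) Let $m=3$. Lower semicontinuity in the three directions $(4,2,1)$, $(1,4,2)$ and $(2,1,4)$ forces it on the set
$$\{q\in\Omega:q_1\le2q_2,\ q_2\le2q_3,\ q_3\le2q_1\},$$
which has nonempty interior. Indeed, for such $q$, each index $i$ minimizes $q_i/p_i$ for one of the three directions $p$ and maximizes it for another.

(c) Let $m=3$, let $C$ be closed in $(0,+\infty)$, and put $D:=\{\lambda(1,s,s^2):\lambda>0,\ s\in C\}$. The inequality $q_2^2\le q_1q_3$ defines a max-times cone, and its reverse defines a min-times cone. Hence every element of $H(D)$ is a multiple of some $q=(1,t,t^2)$. For $p=(1,s,s^2)$ we have $\psi^p(q)p_2/q_2=\min\{s/t,t/s\}$, so $q\in D^\vee$ forces $t\in C$. Thus $D=H(D)$. With three objectives, $D(F)$ can therefore be a Cantor set of rays.

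Although $D(F)$ may be disconnected, in finite dimensions it cannot surround a direction that it does not contain.

**Theorem 4.2** *Let $2\le\dim Y<\infty$ and let $P$ be pointed.*

(a) *If $q\in\Omega\setminus D(F)$, there is $u\in\operatorname{bd}P\setminus\{0\}$ such that $(q+\mathbb R_+u)\cap D(F)=\emptyset$.*

(b) *Let $P$ be strictly convex, and let $D$ consist of the positive multiples of a compact subset of $\Omega$. Then $q\in\Omega$ belongs to $H(D)$ iff $q+\mathbb R_+u$ meets $D$ for every $u\in\operatorname{bd}P\setminus\{0\}$.*

*Proof* Let $D\subset\Omega$ be any cone that meets all these half-lines. We show that $q\in H(D)$. This gives sufficiency in (b), and it gives (a) by taking $D=D(F)$.

Let $\xi\in S$. Since $\dim K=\dim Y-1\ge1$, the functional $\xi$ lies on the boundary of $P^+$. So $\xi(u)=0$ for some $u\in\operatorname{bd}P\setminus\{0\}$, which we normalize by $\varphi^q(u)=1$.

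There is $p=q+su\in D$ with $s\ge0$. Then $q\le p$ and $\xi(p)=\xi(q)$, whence $\varphi^p(q)\xi(p)=\xi(q)$. Next, $q-u\in\operatorname{bd}P\setminus\{0\}$, so $q+t(q-u)\in D$ for some $t\ge0$. Hence $p':=q-\frac{t}{1+t}u\in D$. Now $p'\le q$ and $\xi(p')=\xi(q)$, whence $\psi^{p'}(q)\xi(p')=\xi(q)$. Thus $q\in H(D)$.

For necessity in (b), let $q\in H(D)$ and $u\in\operatorname{bd}P\setminus\{0\}$. Choose $\xi\in S$ with $\xi(u)=0$. By compactness, the infimum defining $D^\wedge$ is attained. After rescaling, we obtain $p\in D$ with $q\le p$ and $\xi(p-q)=0$. Then $u+(p-q)\notin\Omega$, and strict convexity gives $p-q\in\mathbb R_+u$. □

For the Lorentz cone, we can compute the hull of every cone of directions. Let $Z\ne\{0\}$ be a separable Hilbert space, $Y=\mathbb R\times Z$ and $P=\{(t,z):t\ge\|z\|\}$. We identify the rays of $\Omega$ with the points of the hyperbolic space $\{(t,z):t>0,\ t^2-\|z\|^2=1\}$.

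**Theorem 4.3** *Let $P$ be this Lorentz cone and let $D\subset\Omega$ be a nonempty cone.*

(a) *If $\dim Z<\infty$, then $q\in H(D)$ iff every geodesic ray issuing from $q$ is at hyperbolic distance zero from $D$.*

(b) *If $\dim Z=\infty$, then $H(D)=\Omega\cap\operatorname{cl}D$. In particular, every relatively closed cone in $\Omega$ is of the form $D(F)$.*

*Proof* The Lorentz transformations preserving $P$ commute with $H$ and act transitively by isometries. So it suffices to decide when $q_0=(1,0)$ belongs to $H(D)$. Write the points of the hyperboloid as $p=(\cosh r,\omega\sinh r)$, with $r\ge0$ and $\|\omega\|=1$. Then $\varphi^p(q_0)=e^r$ and $\psi^p(q_0)=e^{-r}$. The extreme points of $K$ are the functionals $\xi_\theta(t,z):=t-\langle\theta,z\rangle$ with $\|\theta\|=1$.

(a) Here $S=\{\xi_\theta:\|\theta\|=1\}$. Let $\alpha\in[0,\pi]$ be the angle between $\theta$ and $\omega$, and put $\beta:=(e^{2r}-1)\sin^2(\alpha/2)$. Direct computation gives
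$$\varphi^p(q_0)\xi_\theta(p)=1+\beta,\qquad\psi^p(q_0)\xi_{-\theta}(p)=1-e^{-2r}\beta.$$
Hence $q_0\in H(D)$ iff $\inf_{p\in D}\beta=0$ for every $\theta$.

Let $\delta$ be the distance from $p$ to the geodesic ray from $q_0$ with direction $\theta$. Then $\sinh\delta=\sinh r\sin\alpha$ if $\alpha\le\pi/2$, and $\delta=r$ otherwise. Along a sequence with $r\to0$, both $\beta$ and $\delta$ tend to $0$. Along a sequence with $\inf r>0$, each of them tends to $0$ iff $e^r\alpha\to0$. Passing to subsequences, we see that $\inf_D\beta=0$ iff $\inf_D\delta=0$.

(b) Now $0$ is in the weak closure of the unit sphere, so the functional $\xi_0(t,z)=t$ belongs to $S$. If $q_0\in H(D)$, then $\inf_{p\in D}e^r\cosh r=1$, and so $q_0\in\operatorname{cl}D$. The rest follows from Corollary 3.1. □

## 5 Existence results for efficient solutions

In this section, $P$ is pointed and $\dim Y\ge2$. A point $\bar x\in\operatorname{dom}F$ is an *efficient solution* if $F(x)\le F(\bar x)$ implies $F(x)=F(\bar x)$. We use two hypotheses from [4].

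**Assumption $(\mathrm H_\sigma)$:** *$\mathbb B$ is sequentially $\sigma$-compact.*

**Assumption (A):** *Whenever $(x^k)$ lies in one colevel set of $F$, $\|x^k\|\to+\infty$ and $x^k/\|x^k\|\overset{\sigma}{\to}v$, the last convergence holds in norm, and there are $r_k\in(0,\|x^k\|)$ with $F(x^k-r_kv)\le F(x^k)$ for large $k$.*

Assumption (A) holds trivially if the colevel sets are bounded, that is, if $F$ is zero-coercive in the sense of [4].

**Definition 5.1** A set $\Lambda\subset Y\times\Omega$ is *separating* if, for all $y\in Y$ and $w\in P\setminus\{0\}$, there is $(a,q)\in\Lambda$ with $\psi_{a,q}(y)<\psi_{a,q}(y+w)$. We denote by $N(P)$ the least cardinality of a finite separating set, with $N(P)=\infty$ if there is none.

Reference points are essential here. The set $\{0\}\times\Omega$ is not separating, as one sees by taking $y=0$ and $w\in\operatorname{bd}P\setminus\{0\}$.

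**Theorem 5.1** *For a finite set $\Lambda\subset Y\times\Omega$, the following assertions are equivalent.*

(a) *$\Lambda$ is separating.*

(b) *For every $(X,\sigma)$ satisfying $(\mathrm H_\sigma)$, each $F:X\to\overline Y$ that satisfies* (A) *and $\Lambda\subset\Lambda(F)$ has an efficient solution.*

(c) *Each $F:\mathbb R\to\overline Y$ with $\operatorname{dom}F=[0,1]$ and $\Lambda\subset\Lambda(F)$ has an efficient solution.*

*The implication* (c) $\Rightarrow$ (a) *also holds for infinite $\Lambda$.*

*Proof* (a) $\Rightarrow$ (b) Let $\Psi:=\sum_{(a,q)\in\Lambda}\psi_{a,q}$ and $g:=\Psi\circ F$. The function $g$ is proper and lsc, and by (a) its minimizers are efficient solutions. Since $\Psi$ is increasing and $\Psi(tq_0)\to+\infty$ as $t\to+\infty$, each level set of $g$ lies in a colevel set of $F$.

By $(\mathrm H_\sigma)$, closed balls are sequentially $\sigma$-compact, and hence the norm is lsc. Fix $x^0\in\operatorname{dom}F$. For each integer $k\ge\|x^0\|$, choose $x^k$ of least norm among the minimizers of $g$ on $k\mathbb B$. Then $g(x^k)\le g(x^0)$ and $g(x^k)\to\inf g$.

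Suppose that $(x^k)$ is unbounded. Along a subsequence, $\|x^k\|\to+\infty$ and $x^k/\|x^k\|\overset{\sigma}{\to}v$. By (A), for large $k$ we have $g(x^k-r_kv)\le g(x^k)$ and
$$\|x^k-r_kv\|\le\|x^k\|-r_k+r_k\Big\|\frac{x^k}{\|x^k\|}-v\Big\|<\|x^k\|.$$
This contradicts the choice of $x^k$. So $(x^k)$ has a $\sigma$-convergent subsequence, whose limit minimizes $g$.

(b) $\Rightarrow$ (c) Assumption (A) holds because the domain is bounded.

(c) $\Rightarrow$ (a) Suppose that the condition in Definition 5.1 fails for $y$ and $w$. By monotonicity, $\psi_{a,q}$ is constant on the segment from $y$ to $y+w$ for every $(a,q)\in\Lambda$. Define $F(0):=y+w$, $F(x):=y+xw$ on $(0,1]$, and $F:=+\infty_P$ elsewhere. Then $\Lambda\subset\Lambda(F)$, but $F$ has no efficient solution. □

Thus $N(P)$ is exactly the number of Gerstewitz scalarizations needed in a Weierstrass theorem for efficient solutions. To estimate it, we define the *star* of $w\in P\setminus\{0\}$ by
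$$\operatorname{st}(w):=\{u\in P:u+w\in\operatorname{bd}P\}=\{u\in P:\xi(u)=\xi(w)=0\text{ for some }\xi\in S\}.$$
It consists of the points joined to $w$ by a segment in $\operatorname{bd}P$. It is stable under positive multiples and under addition of $\mathbb R_+w$.

Put $\pi_q(y):=y-\psi^q(y)q$. The map $(\pi_q,\psi^q)$ is a homeomorphism of $Y$ onto $\operatorname{bd}P\times\mathbb R$, with inverse $(u,t)\mapsto u+tq$. Since $\psi_{a,q}(y+w)-\psi_{a,q}(y)=\psi^q(\pi_q(y-a)+w)$, we have
$$\psi_{a,q}(y+w)=\psi_{a,q}(y)\iff\pi_q(y-a)\in\operatorname{st}(w).\tag{6}$$

We also use standard facts on semialgebraic sets [23]. Sets defined from them by first-order formulas are semialgebraic. A semialgebraic subset of $\mathbb R^d$ has dimension less than $d$ iff it has empty interior iff it is Lebesgue null. Projections do not increase dimension. Finally, the dimension of a set is at most that of its projection plus the largest dimension of a fiber.

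**Theorem 5.2** *Let $P$ be pointed and $\dim Y\ge2$.*

(a) *$N(P)\ge3$.*

(b) *If $P$ is strictly convex and $3\le\dim Y\le\infty$, then $N(P)=3$. More precisely, $\{(a_j,q):j=1,2,3\}$ is separating whenever $q\in\Omega$ and the vectors $q$, $a_2-a_1$, $a_3-a_1$ are linearly independent.*

(c) *If some star has nonempty interior relative to $\operatorname{bd}P$, then $N(P)=\infty$. This is the case if $P$ is polyhedral.*

(d) *Suppose that $P\subset\mathbb R^d$ is semialgebraic and all stars have empty interior relative to $\operatorname{bd}P$. Let $s$ be the dimension of the set $R$ of unit vectors that generate extreme rays of $P$, and put $N:=d-1+s$. For every $q\in\Omega$ and almost every $(a_1,\dots,a_N)$, the set $\{(a_j,q):1\le j\le N\}$ is separating. In particular, $N(P)\le2d-3$.*

*Proof* (a) Given two lines $(a_1,q_1)$ and $(a_2,q_2)$, put $y:=a_2$ and $u:=\pi_{q_1}(y-a_1)$. Let $w:=u$ if $u\ne0$, and let $w$ be any nonzero point of $\operatorname{bd}P$ otherwise. Both $u$ and $\pi_{q_2}(y-a_2)=0$ belong to $\operatorname{st}(w)$. By (6), the two lines do not form a separating set.

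(b) Strict convexity gives $\operatorname{st}(w)\subset\mathbb R_+w$. If the set is not separating, then (6) provides $y$ and $w$ with $y-a_j\in\operatorname{span}\{q,w\}$ for $j=1,2,3$. So $q$, $a_2-a_1$ and $a_3-a_1$ are linearly dependent.

(c) Let $u$ be an interior point of $\operatorname{st}(w)$ relative to $\operatorname{bd}P$. For any line $(a,q)$, the points $\pi_q(u-a/k)\in\operatorname{bd}P$ converge to $u$. Hence
$$\pi_q(ku-a)=k\,\pi_q(u-a/k)\in\operatorname{st}(w)$$
for large $k$. Given finitely many lines, one $k$ serves for all of them. By (6) with $y=ku$, they do not form a separating set. If $P$ is polyhedral, each facet is contained in the star of any of its nonzero points.

(d) The set $R$ is semialgebraic. It lies in the intersection of $\operatorname{bd}P$ with the unit sphere, so $s\le d-2$. Every $w\in P\setminus\{0\}$ is a positive combination of elements of $R$, and $\operatorname{st}(w)$ is contained in the star of each of them. It therefore suffices to check Definition 5.1 for $w\in R$.

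For $w\in R$, the semialgebraic set $Z_w:=\pi_q^{-1}(\operatorname{st}(w))=\operatorname{st}(w)+\mathbb Rq$ has empty interior, because $(\pi_q,\psi^q)$ is a homeomorphism. Hence it is null. As $Z_w+\mathbb R_+w\subset Z_w$, the semialgebraic set
$$W_w:=Z_w+\mathbb Rw=\bigcup_{k\ge1}(Z_w-kw)$$
is also null. Thus $\dim W_w\le d-1$. Moreover, $W_w$ is invariant under translations by the two dimensional space $\operatorname{span}\{q,w\}$.

Consider the semialgebraic set
$$I:=\{(w,y,a_1,\dots,a_N):w\in R,\ y\in\{q,w\}^\perp,\ y-a_j\in W_w\text{ for all }j\}.$$
Projecting onto $(w,y)$, we get
$$\dim I\le s+(d-2)+N(d-1)=Nd-1.$$
So the projection of $I$ onto the space $\mathbb R^{Nd}$ of tuples $(a_1,\dots,a_N)$ is null.

If a tuple does not give a separating set, then by (6) there are $w\in R$ and $y$ with $y-a_j\in Z_w$ for all $j$. Replacing $y$ by its orthogonal projection onto $\{q,w\}^\perp$ shows that the tuple belongs to that null set. □

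Parts (c) and (d) characterize the pointed semialgebraic cones with $N(P)<\infty$. We apply them to the Löwner order, for which $\psi_{A,\mathrm{Id}}(M)$ is the smallest eigenvalue of $M-A$. Conditions on kernels similar to the one below appear in the study of maximal lower bounds [24].

**Corollary 5.1** *For the cone $P$ of real positive semidefinite matrices of order $n\ge2$,*
$$n+1\le N(P)\le\frac{(n-1)(n+4)}2.$$

*Proof* Here $\operatorname{st}(W)=\{U\in P:\ker U\cap\ker W\ne\{0\}\}$. Let $U\in\operatorname{bd}P$ and let $v\in\ker U$ be a unit vector. Since $W\neq0$, there are unit vectors $v_k\to v$ with $Wv_k\ne0$. Put $\Pi_k:=\mathrm{Id}-v_kv_k^\top$. The positive semidefinite matrices $\Pi_k(U+k^{-1}\mathrm{Id})\Pi_k$ converge to $U$ and have kernels $\mathbb Rv_k$. So they lie in $\operatorname{bd}P\setminus\operatorname{st}(W)$. Theorem 5.2(d), with $d=n(n+1)/2$ and $s=n-1$, gives the upper bound.

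Given $n$ lines $(A_j,Q_j)$, put $U_j:=\pi_{Q_j}(A_n-A_j)$, so that $U_n=0$. For $j<n$ choose a nonzero $v_j\in\ker U_j$, and let $h\ne0$ be orthogonal to these $n-1$ vectors. Then $U_1,\dots,U_n\in\operatorname{st}(hh^\top)$, and (6) gives the lower bound. □

For the Pareto order, even infinite families of lines give no weakening of lower semicontinuity.

**Corollary 5.2** *Let $P=\mathbb R^m_+$, and let $\Lambda$ be any set of lines with property* (c) *of Theorem 5.1. Then every $F:X\to\overline{\mathbb R^m}$ with $\Lambda\subset\Lambda(F)$ is lsc.*

*Proof* By Theorem 5.1, $\Lambda$ is separating. Let $y\in\mathbb R^m$ and $\varepsilon>0$, and let $e_i$ be a canonical basis vector. There is $(b,p)\in\Lambda$ with $\psi_{b,p}(y-\varepsilon e_i)<\psi_{b,p}(y)$. The point $z:=b+\psi_{b,p}(y)p$ satisfies $z\le y$ and $z\not\le y-\varepsilon e_i$, so $z_i>y_i-\varepsilon$. Hence $E_\Lambda(y,\xi)=\xi(y)$ for every coordinate functional $\xi$. Thus $\widehat\Lambda=Y\times\Omega$, and Theorem 3.1(a) applies. □

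The next example shows that the three scalarizations in Theorem 5.2(b) do not impose the usual semicontinuity hypotheses.

**Example 5.1** Let $P$ be the Lorentz cone in $\mathbb R\times\mathbb R^2$ and $q_0=(1,0)$. Let $c_1,c_2,c_3$ be noncollinear points of the closed unit disc, and put $a_j:=(0,c_j)$. Then $\psi_{a_j,q_0}(t,z)=t-\|z-c_j\|$. For a unit vector $\omega\in\mathbb R^2$, define $F$ on $\mathbb R$ by
$$F(\pm1):=(4,\pm3\omega),\qquad F(x):=(|x|+2,0)\quad\text{for }x\ne\pm1.$$
At $x=\pm1$, each function $\psi_{a_j,q_0}\circ F$ has value at most $2$ and limit at least $2$. So all three are lsc. The colevel sets are bounded, and Theorems 5.1 and 5.2(b) apply.

However, the level set $\{x:F(x)\le3q_0\}=(-1,1)$ is not closed. Also, for every $\xi\in K$ we have $\xi(F(1))+\xi(F(-1))=8$, whereas $\xi\circ F$ has limit $3$ at both points. Hence $\xi\circ F$ is not lsc for any $\xi\in P^+\setminus\{0\}$.

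**Remark 5.1** The noncoercive result [4, Theorem 5.3] gives a weak efficient solution under $(\mathrm H_\sigma)$, (A), closedness of all colevel sets and coercivity of a regularization of $F$. For strictly convex cones of dimension at least three, Theorems 5.1 and 5.2 give an efficient solution under $(\mathrm H_\sigma)$, (A) and closedness of the colevel sets along three parallel noncoplanar lines. For positive semidefinite cones, the same holds with finitely many generic parallel lines.

## 6 Conclusions

For separable image spaces, we have determined which Gerstewitz scalarizations inherit lower semicontinuity from a given family, and hence all possible sets of directions of lower semicontinuity. For pointed cones, we have characterized the finite families that guarantee efficient solutions. Curvature of the cone helps: in dimension at least three, three scalarizations suffice for strictly convex cones, whereas no finite number suffices for polyhedral ones.

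Two quantitative questions remain open. We have only bounded $N(P)$ for positive semidefinite matrices of order $n\ge3$, and we do not know whether it grows linearly or quadratically in $n$. We also have no necessary and sufficient geometric condition for $N(P)<\infty$ outside the semialgebraic class.
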